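# Technical Note: Short Proofs for Multi-Product Pricing Under Generalized Extreme Value Models with a Common Price Sensitivity

Claude

*Autonomous unpublished manuscript*

We give short proofs of the pricing theorems of Zhang, Rusmevichientong and Topaloglu (2018) for generalized extreme value (GEV) models. As in their paper, the products share a positive price sensitivity, and the generating function is twice continuously differentiable with positive first partial derivatives on the positive orthant. Without constraints, the unique optimal prices add the same markup to every unit cost, and the Lambert-W function gives this markup. Any positive market shares that sum to less than one are achieved by unique prices, which minimize a strictly convex function. On the set of such shares, the expected revenue has an explicit gradient and a negative definite Hessian. We derive all of these results from one inequality, which says that the generating function lies above its tangent planes. The same inequality covers generating functions that separate over groups of products, with one price sensitivity for each group.

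*Key words*: generalized extreme value models, constant markup, market shares, convexity

## 1. Introduction

When customers substitute among products, the expected profit is usually not concave in the prices, and solving the first-order conditions does not settle the pricing problem. Zhang et al. (2018) overcome this difficulty for GEV models with a common price sensitivity. They prove that a constant markup is optimal and that the expected revenue is concave in the market shares. In this note, we prove their theorems by a shorter argument. Section 2 lists the assumptions we use, all of which they use as well.

**Our Contributions:** The theorems are due to Zhang et al. (2018), and our contribution is the proofs. We prove their Theorem 3.1, Proposition 3.2, Theorem 4.1 and Theorem 4.3, together with the extensions in their Theorems C.1 and H.1. The numbering follows their manuscript of January 9, 2018. Our only lemma is the inequality $\boldsymbol Z^\top\nabla G(\boldsymbol Y)\le G(\boldsymbol Z)$ for the generating function $G$, which we prove from the assumptions.

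For the unconstrained problem, the original proof has four stages. It shows that finite optimal prices exist, differentiates the profit, compares the largest and smallest markups in the first-order conditions, and optimizes over the common markup. We replace all four by the single chain of inequalities (3), which bounds the profit at every price vector. Existence, uniqueness and the formula for the markup come from its equality case; see Theorem 3.1.

For the constrained problem, the lemma compares the GEV model with a multinomial logit model. This one comparison gives both the strict convexity and the growth needed to invert the market shares; see Theorem 4.1. Differentiating a scalar identity then gives the gradient and Hessian of the revenue; see Theorem 4.2. The original proof's formula for the demand Jacobian, its Sherman–Morrison inversions and its case analysis for growth are not needed.

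**Literature Review:** Constant markups were established for nested and multinomial logit models by Anderson and de Palma (1992), Hopp and Xu (2005) and Dong et al. (2009). Song and Xue (2007) and Li and Huh (2011) prove concavity in the market shares for such models, using closed forms for the prices. The only earlier proof that we know for general GEV models is that of Zhang et al. (2018). Mai and Jaillet (2019) use convexity of the generating function in the utility parameters to study robust pricing, but they rely on Zhang et al. (2018) for the problem considered here.

Our tools are not new. The link between homogeneity, submodularity and convexity goes back to Choquet (1954); see König (2003) and Marinacci and Montrucchio (2008). The semidefinite matrix behind our lemma also appears in Zhang et al. (2018), as one term in a Hessian calculation. Clearing the denominator of a ratio, as we do in (2), is standard in fractional programming (Dinkelbach 1967).

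In Theorem 4.1, we keep the objective function of Zhang et al. (2018), their plan of proving strict convexity and growth, and their device of subtracting the smallest price. Hofbauer and Sandholm (2002) and Fosgerau et al. (2020) develop the underlying duality for random utility models. In Theorem 4.2, we treat consumer surplus as a function of quantities, following Armstrong and Vickers (2018). Its expression as a logarithm of the no-purchase probability is well known for logit-type models; see, for example, Monardo et al. (2026).

**Organization:** Section 2 gives the model and the lemma. Sections 3 and 4 treat the unconstrained and constrained problems, and Section 5 concludes. Appendix A covers separable generating functions.

## 2. Generalized Extreme Value Models

Let $N=\{1,\dots,n\}$ be the set of products, and let $0$ stand for the no-purchase option. A GEV model (McFadden 1978) is specified by a generating function $G$. We write $\partial G_i$ and $\partial G_{ij}$ for its first and second partial derivatives. We assume that $G$ is twice continuously differentiable on $\mathbb R^n_{++}=(0,\infty)^n$ and has the following properties there.

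(*i*) $G(\lambda\boldsymbol Y)=\lambda G(\boldsymbol Y)$ for all $\lambda>0$.

(*ii*) $\partial G_i(\boldsymbol Y)>0$ for all $i\in N$.

(*iii*) $\partial G_{ij}(\boldsymbol Y)\le 0$ for all $i\ne j$.

Properties (*i*) and (*iii*) are part of the definition of a GEV model. Zhang et al. (2018) impose (*ii*) in their Section 3, and smoothness is implicit in their use of Hessians. We do not need the rest of the definition.

**Lemma 2.1 (Tangent Inequality)** *For all $\boldsymbol Y,\boldsymbol Z\in\mathbb R^n_{++}$, we have $\sum_{i\in N}Z_i\,\partial G_i(\boldsymbol Y)\le G(\boldsymbol Z)$, with equality when $\boldsymbol Z=\boldsymbol Y$.*

*Proof:* Differentiating (*i*) at $\lambda=1$ gives the equality, which is Euler's identity. Differentiating that identity with respect to $Y_i$ gives $\sum_j Y_j\,\partial G_{ij}(\boldsymbol Y)=0$. Thus, the symmetric matrix with entries $A_{ij}=Y_iY_j\,\partial G_{ij}(\boldsymbol Y)$ has zero row sums. By (*iii*), for every $\boldsymbol v\in\mathbb R^n$,

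$$\sum_{i,j}A_{ij}\,v_iv_j=-\sum_{i<j}A_{ij}\,(v_i-v_j)^2\ge 0.$$

Every vector has the form $(Y_1v_1,\dots,Y_nv_n)$, so $\nabla^2G(\boldsymbol Y)$ is positive semidefinite and $G$ is convex. Hence $G(\boldsymbol Z)\ge G(\boldsymbol Y)+(\boldsymbol Z-\boldsymbol Y)^\top\nabla G(\boldsymbol Y)=\boldsymbol Z^\top\nabla G(\boldsymbol Y)$. □

Fix qualities $\alpha_i\in\mathbb R$ and a price sensitivity $\beta>0$. For prices $\boldsymbol p\in\mathbb R^n$, let $\boldsymbol Y(\boldsymbol p)$ have entries $Y_i(p_i)=e^{\alpha_i-\beta p_i}$. The probabilities of choosing product $i\in N$ and of making no purchase are

$$\Theta_i(\boldsymbol p)=\frac{Y_i(p_i)\,\partial G_i(\boldsymbol Y(\boldsymbol p))}{1+G(\boldsymbol Y(\boldsymbol p))},\qquad \Theta_0(\boldsymbol p)=\frac{1}{1+G(\boldsymbol Y(\boldsymbol p))}.\tag{1}$$

By (*ii*) and Euler's identity, $G$ is positive, and these $n+1$ probabilities are positive and sum to one. We write $\boldsymbol\Theta=(\Theta_1,\dots,\Theta_n)$.

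## 3. Unconstrained Pricing

Given unit costs $\boldsymbol c\in\mathbb R^n$, the unconstrained problem is

$$\max_{\boldsymbol p\in\mathbb R^n}\ \Pi(\boldsymbol p),\qquad\text{where}\quad \Pi(\boldsymbol p)=\sum_{i\in N}(p_i-c_i)\,\Theta_i(\boldsymbol p).$$

Let $\gamma=G(\boldsymbol Y(\boldsymbol c))$ and $w=W(\gamma e^{-1})$, where $W$ is the Lambert-W function. In other words, $w$ is the unique zero of the strictly increasing function $t\mapsto t-\gamma e^{-t-1}$.

**Theorem 3.1 (Optimal Markup)** *The function $\Pi$ has a unique maximizer $\boldsymbol p^*$, given by $p_i^*=c_i+(1+w)/\beta$, and $\Pi(\boldsymbol p^*)=w/\beta$. In particular, $p_i^*-c_i=1/\beta+\Pi(\boldsymbol p^*)$ for all $i\in N$.*

*Proof:* Fix any $\boldsymbol p$, and write $r=\Pi(\boldsymbol p)$ and $\boldsymbol Y=\boldsymbol Y(\boldsymbol p)$. Multiplying by $1+G(\boldsymbol Y)$ and using Euler's identity, we can write the equation $r=\Pi(\boldsymbol p)$ equivalently as

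$$r=\sum_{i\in N}(p_i-c_i-r)\,Y_i\,\partial G_i(\boldsymbol Y).\tag{2}$$

Put $x_i=\beta(p_i-c_i-r)$, so that $e^{x_i}Y_i=e^{-\beta r}\,Y_i(c_i)$. We have $x\le e^{x-1}$ for all real $x$, with equality only at $x=1$. This inequality and Lemma 2.1 give

$$\beta r=\sum_{i\in N}x_i\,Y_i\,\partial G_i(\boldsymbol Y)\ \le\ e^{-\beta r-1}\sum_{i\in N}Y_i(c_i)\,\partial G_i(\boldsymbol Y)\ \le\ \gamma\,e^{-\beta r-1}.\tag{3}$$

Therefore, $\beta r\le w$. If $\beta r=w$, then equality holds throughout (3), so (*ii*) forces $x_i=1$ for all $i$, which means that $\boldsymbol p=\boldsymbol p^*$. Finally, (*i*) gives $G(\boldsymbol Y(\boldsymbol p^*))=\gamma e^{-w-1}=w$, so $\Pi(\boldsymbol p^*)=\frac{1+w}{\beta}\cdot\frac{w}{1+w}=\frac w\beta$ and the bound is attained. □

## 4. Constrained Pricing

The constrained problem maximizes the expected revenue $\boldsymbol p^\top\boldsymbol\Theta(\boldsymbol p)$ subject to $F_\ell(\boldsymbol\Theta(\boldsymbol p))\le0$ for all $\ell$ in an index set $M$, where each $F_\ell$ is convex. For $\boldsymbol q\in\mathbb R^n$, put $q_0=1-\sum_{i\in N}q_i$, and let $Q=\{\boldsymbol q\in\mathbb R^n: q_0,q_1,\dots,q_n>0\}$.

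Theorem 4.1 shows that $\boldsymbol\Theta:\mathbb R^n\to Q$ has an inverse $\boldsymbol q\mapsto\boldsymbol p(\boldsymbol q)$. The constrained problem is therefore equivalent to

$$\max_{\boldsymbol q\in Q}\ \{R(\boldsymbol q): F_\ell(\boldsymbol q)\le 0\ \ \forall\,\ell\in M\},\qquad\text{where}\quad R(\boldsymbol q)=\boldsymbol q^\top\boldsymbol p(\boldsymbol q).$$

Theorem 4.2 shows that this is a convex program. Both proofs use the consumer surplus $V(\boldsymbol p)=\frac1\beta\log(1+G(\boldsymbol Y(\boldsymbol p)))$. By the chain rule and (1),

$$\nabla V(\boldsymbol p)=-\boldsymbol\Theta(\boldsymbol p),\qquad V(\boldsymbol p)=-\frac1\beta\log\Theta_0(\boldsymbol p).\tag{4}$$

### 4.1 Recovering Prices from Market Shares

**Theorem 4.1 (Inversion of Market Shares)** *Let $\boldsymbol q\in Q$. The function $f(\boldsymbol s)=V(\boldsymbol s)+\boldsymbol q^\top\boldsymbol s$ has a positive definite Hessian on $\mathbb R^n$, so it is strictly convex. It has a unique minimizer $\boldsymbol p(\boldsymbol q)\in\mathbb R^n$, which is the only solution of $\boldsymbol\Theta(\boldsymbol p)=\boldsymbol q$.*

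*Proof:* Fix $\boldsymbol p$ and write $\theta_i=\Theta_i(\boldsymbol p)$. For $\boldsymbol v\in\mathbb R^n$, set $v_0=0$. Apply Lemma 2.1 with $\boldsymbol Y=\boldsymbol Y(\boldsymbol p)$ and $\boldsymbol Z=\boldsymbol Y(\boldsymbol p+\boldsymbol v)$, add one to both sides, and divide by $1+G(\boldsymbol Y)$. Taking logarithms gives

$$V(\boldsymbol p+\boldsymbol v)-V(\boldsymbol p)\ \ge\ \frac1\beta\log\sum_{i=0}^n\theta_i\,e^{-\beta v_i}.\tag{5}$$

Both sides vanish at $\boldsymbol v=\boldsymbol 0$. The left side minus the right side is thus minimized there, and has a positive semidefinite Hessian at that point. This says that

$$\boldsymbol v^\top\nabla^2V(\boldsymbol p)\,\boldsymbol v\ \ge\ \beta\left[\sum_{i=0}^n\theta_iv_i^2-\Big(\sum_{i=0}^n\theta_iv_i\Big)^2\right].$$

The bracket is the variance of $v_0,\dots,v_n$ under positive weights. Since $v_0=0$, it is positive for $\boldsymbol v\ne\boldsymbol 0$. Hence $\nabla^2f=\nabla^2V$ is positive definite.

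Next, given $\boldsymbol s\in\mathbb R^n$, set $s_0=0$ and $t=\min\{s_0,\dots,s_n\}$. Use (5) with $\boldsymbol p=\boldsymbol 0$ and $\boldsymbol v=\boldsymbol s$, keeping only a term with $s_i=t$. We get $V(\boldsymbol s)\ge C-t$, where $C=V(\boldsymbol 0)+\frac1\beta\log\min_{0\le i\le n}\Theta_i(\boldsymbol 0)$. Therefore,

$$f(\boldsymbol s)\ \ge\ C+\sum_{i=0}^nq_i\,(s_i-t)\ \ge\ C+\Big(\min_{0\le i\le n}q_i\Big)\max_{i\in N}|s_i|,$$

where the last step holds because each $s_i$ is the difference of the nonnegative numbers $s_i-t$ and $s_0-t$. Thus, $f(\boldsymbol s)\to\infty$ as $\|\boldsymbol s\|\to\infty$, and $f$ has a minimizer. By strict convexity, this minimizer is the only zero of $\nabla f=\boldsymbol q-\boldsymbol\Theta$. □

### 4.2 Gradient and Hessian of the Expected Revenue

Let $\boldsymbol 1\in\mathbb R^n$ be the vector of ones.

**Theorem 4.2 (Concavity in Market Shares)** *For every $\boldsymbol q\in Q$, we have $\nabla R(\boldsymbol q)=\boldsymbol p(\boldsymbol q)-\frac{1}{\beta q_0}\boldsymbol 1$, and $\nabla^2R(\boldsymbol q)$ is negative definite.*

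*Proof:* By (4) and Theorem 4.1, the Jacobian $-\nabla^2V$ of $\boldsymbol\Theta$ is negative definite. By the inverse function theorem, $\boldsymbol p(\cdot)$ is continuously differentiable, with the negative definite Jacobian $\mathbf J=-[\nabla^2V(\boldsymbol p(\boldsymbol q))]^{-1}$.

By (4), we have $V(\boldsymbol p(\boldsymbol q))=-\frac1\beta\log q_0$. Differentiating this identity and using $\nabla V(\boldsymbol p(\boldsymbol q))=-\boldsymbol q$ gives $-\mathbf J^\top\boldsymbol q=\frac1{\beta q_0}\boldsymbol 1$. Hence

$$\nabla R(\boldsymbol q)=\boldsymbol p(\boldsymbol q)+\mathbf J^\top\boldsymbol q=\boldsymbol p(\boldsymbol q)-\frac{1}{\beta q_0}\boldsymbol 1.$$

Differentiating once more gives $\nabla^2R(\boldsymbol q)=\mathbf J-\frac1{\beta q_0^2}\boldsymbol 1\boldsymbol 1^\top$, which is negative definite. □

Including unit costs subtracts $\boldsymbol c^\top\boldsymbol q$ from $R(\boldsymbol q)$. This shifts the gradient by $-\boldsymbol c$ and leaves the Hessian unchanged.

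## 5. Conclusions

Under a common price sensitivity, one tangent inequality yields the optimal markup, the inversion of the market shares and the concavity of the revenue. Property (*iii*) entered only in showing that $G$ is convex. The theorems therefore hold for every twice continuously differentiable convex function $G$ satisfying (*i*) and (*ii*). This class is larger than the one in Section 2. For example, it contains $G(\boldsymbol Y)=\sqrt{(Y_1+Y_2)^2+Y_3^2}$, for which $\partial G_{12}>0$. Appendix A allows the price sensitivity to differ across separable groups of products. We make no claim for arbitrary price sensitivities without separability.

## References

Anderson, S. P., A. de Palma. 1992. Multiproduct firms: A nested logit approach. *Journal of Industrial Economics* **40**(3) 261–276.

Armstrong, M., J. Vickers. 2018. Multiproduct pricing made simple. *Journal of Political Economy* **126**(4) 1444–1471.

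Choquet, G. 1954. Theory of capacities. *Annales de l'Institut Fourier* **5** 131–295.

Dinkelbach, W. 1967. On nonlinear fractional programming. *Management Science* **13**(7) 492–498.

Dong, L., P. Kouvelis, Z. Tian. 2009. Dynamic pricing and inventory control of substitute products. *Manufacturing & Service Operations Management* **11**(2) 317–339.

Fosgerau, M., E. Melo, A. de Palma, M. Shum. 2020. Discrete choice and rational inattention: A general equivalence result. *International Economic Review* **61**(4) 1569–1589.

Hofbauer, J., W. H. Sandholm. 2002. On the global convergence of stochastic fictitious play. *Econometrica* **70**(6) 2265–2294.

Hopp, W. J., X. Xu. 2005. Product line selection and pricing with modularity in design. *Manufacturing & Service Operations Management* **7**(3) 172–187.

König, H. 2003. The (sub/super)additivity assertion of Choquet. *Studia Mathematica* **157** 171–197.

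Li, H., W. T. Huh. 2011. Pricing multiple products with the multinomial logit and nested logit models: Concavity and implications. *Manufacturing & Service Operations Management* **13**(4) 549–563.

Mai, T., P. Jaillet. 2019. Robust product-line pricing under generalized extreme value models. arXiv:1912.09552.

Marinacci, M., L. Montrucchio. 2008. On concavity and supermodularity. *Journal of Mathematical Analysis and Applications* **344** 642–654.

McFadden, D. 1978. Modeling the choice of residential location. A. Karlqvist, L. Lundqvist, F. Snickars, J. Weibull, eds., *Spatial Interaction Theory and Planning Models*. North Holland.

Monardo, J., M. Fosgerau, A. de Palma. 2026. Demand models for market-level data with closed-form inverses. arXiv:2610.10069.

Song, J.-S., Z. Xue. 2007. Demand management and inventory control for substitutable products. Technical report, Duke University.

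Zhang, H., P. Rusmevichientong, H. Topaloglu. 2018. Multiproduct pricing under the generalized extreme value models with homogeneous price sensitivity parameters. *Operations Research* **66**(6) 1559–1570.

## Appendix A: Pricing Under Separable Generating Functions

We now prove Theorems C.1 and H.1 of Zhang et al. (2018). The main text does not depend on this appendix.

Let $N^1,\dots,N^m$ be a partition of $N$, and let $\boldsymbol Y^k=(Y_i:i\in N^k)$. Suppose that $G(\boldsymbol Y)=\sum_{k=1}^mG^k(\boldsymbol Y^k)$, where each $G^k$ satisfies the assumptions of Section 2. Then $G$ satisfies them as well. Each product $i\in N^k$ has price sensitivity $b_i=\beta^k>0$, so that $Y_i(p_i)=e^{\alpha_i-b_ip_i}$. The probabilities are still given by (1). Put $\gamma^k=G^k(\boldsymbol Y^k(\boldsymbol c))$ and $\boldsymbol d=(1/b_1,\dots,1/b_n)$.

**Theorem A.1 (Optimal Markup in Each Group)** *The function $\phi(r)=\sum_{k=1}^m\frac{\gamma^k}{\beta^k}e^{-\beta^kr-1}$ has a unique fixed point $r^*$. The unique maximizer of $\Pi$ is given by $p_i^*=c_i+1/b_i+r^*$, and $\Pi(\boldsymbol p^*)=r^*$.*

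*Proof:* The fixed point exists and is unique because $\phi$ is positive, continuous and decreasing. Equation (2) is still equivalent to $r=\Pi(\boldsymbol p)$. Apply $x\le e^{x-1}$ to $x_i=b_i(p_i-c_i-r)$ in (2), and then apply Lemma 2.1 to each $G^k$. As in (3), we get $r\le\phi(r)$, so $r\le r^*$. Equality forces $x_i=1$ for all $i$, which means that $\boldsymbol p=\boldsymbol p^*$.

At $(\boldsymbol p,r)=(\boldsymbol p^*,r^*)$, Euler's identity and (*i*) show that the right side of (2) is $\sum_kG^k(\boldsymbol Y^k(\boldsymbol p^*))/\beta^k=\phi(r^*)=r^*$. Hence $\Pi(\boldsymbol p^*)=r^*$. □

**Theorem A.2 (Concavity Under Separability)** *For every $\boldsymbol q\in Q$, the equation $\boldsymbol\Theta(\boldsymbol p)=\boldsymbol q$ has a unique solution $\boldsymbol p(\boldsymbol q)$. The revenue $R(\boldsymbol q)=\boldsymbol q^\top\boldsymbol p(\boldsymbol q)$ has a negative definite Hessian on $Q$, and*

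$$\nabla R(\boldsymbol q)=\boldsymbol p(\boldsymbol q)-\boldsymbol d-\frac{\boldsymbol d^\top\boldsymbol q}{q_0}\,\boldsymbol 1.$$

*Proof:* In the variables $b_ip_i$, all price sensitivities equal one. By Section 4, $\boldsymbol p(\boldsymbol q)$ therefore exists, is unique, and is continuously differentiable with an invertible Jacobian $\mathbf J$.

Let $H(\boldsymbol p)=\sum_kG^k(\boldsymbol Y^k(\boldsymbol p))/\beta^k$ and $\boldsymbol z=\boldsymbol q/q_0$. By (1), we have $z_i=Y_i\,\partial G_i(\boldsymbol Y)$ at $\boldsymbol Y=\boldsymbol Y(\boldsymbol p(\boldsymbol q))$. Applying Lemma 2.1 to each $G^k$ gives

$$H(\boldsymbol p(\boldsymbol q)+\boldsymbol v)\ \ge\ \sum_{i\in N}\frac{z_i}{b_i}\,e^{-b_iv_i}\qquad\text{for all }\boldsymbol v\in\mathbb R^n,$$

with equality at $\boldsymbol v=\boldsymbol 0$. Comparing values, gradients and Hessians at that point yields

$$H(\boldsymbol p(\boldsymbol q))=\boldsymbol d^\top\boldsymbol z,\qquad\nabla H(\boldsymbol p(\boldsymbol q))=-\boldsymbol z,\qquad \mathbf K:=\nabla^2H(\boldsymbol p(\boldsymbol q))\succeq\operatorname{diag}(b_iz_i)\succ0.$$

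The Jacobian of $\boldsymbol q\mapsto\boldsymbol z$ is $(\mathbf I+\boldsymbol z\boldsymbol 1^\top)/q_0$. Differentiating the first two identities with respect to $\boldsymbol q$ thus gives

$$-\mathbf J^\top\boldsymbol q=\boldsymbol d+(\boldsymbol d^\top\boldsymbol z)\,\boldsymbol 1,\qquad -q_0\,\mathbf K\mathbf J=\mathbf I+\boldsymbol z\boldsymbol 1^\top.$$

The first equality shows that $\nabla R(\boldsymbol q)=\boldsymbol p(\boldsymbol q)+\mathbf J^\top\boldsymbol q=\boldsymbol p(\boldsymbol q)-\boldsymbol d-H(\boldsymbol p(\boldsymbol q))\,\boldsymbol 1$, which is the stated gradient. Differentiating again and using the transpose of the second equality, we obtain

$$\nabla^2R(\boldsymbol q)=(\mathbf I+\boldsymbol 1\boldsymbol z^\top)\,\mathbf J=-q_0\,\mathbf J^\top\mathbf K\,\mathbf J.$$

This matrix is negative definite because $\mathbf K$ is positive definite and $\mathbf J$ is invertible. □
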